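# LEARNING AN EXPERT'S MATCHING DISTANCE AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

Supervised matching learns a distance from units that an expert has already paired. Zhang, Shi and Huang state a root-sample-size rate for the learned weight vector. We show that, under the nearest-neighbor rule they attribute to the expert, a different estimator converges at the inverse square of the sample size. More generally, suppose $n$ controls with $p$ covariates are matched against $m\ge n$ treated units by a distance of fixed rank $r$, and up to $q$ matches are arbitrarily wrong. At confidence $1-\delta$, the minimax error for the subspace used by the expert has order $(p+q+\log(1/\delta))/(nm^{1/r})$. The upper and lower bounds agree up to constants, and the upper bound needs no moment condition. For a single weight vector, Gaussian covariates and correct matches, linear programming attains the optimal rate.

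*Keywords and phrases:* Matching, distance metric learning, minimax rate, superconsistency.

## 1. Introduction.

Public health policies are rarely assigned at random. To evaluate a policy such as school reopening, analysts pair communities that adopted it with similar communities that did not. Domain experts can judge which similarities matter, but their time is limited. It is therefore useful to learn their rule from a modest number of pairs.

Zhang, Shi and Huang (n.d.) model the expert as choosing, for each control $x$, the treated unit $y$ that minimizes $\|\beta^T(x-y)\|_2^2$. They estimate the weight vector by a generalized eigenvector $\hat\beta$. Their Theorem 2.1 states that

$$dist(\hat\beta,\beta^*)=\|\hat\beta\hat\beta^T-\beta^*\beta^{*T}\|=O_p(\ell_1^{-1/2}),\tag{1}$$

where $\hat\beta$ uses $\ell_1$ pairs and $\beta^*$ is the same estimator on a larger set of pairs. A later version (Zhang, Shi and Huang, 2024) gives the rate $(1+\lambda_1)^3\sqrt{p/\ell_1}$ under sub-Gaussian and eigengap conditions, where $\lambda_1$ is the top covariance eigenvalue. It also establishes consistency under a correctly specified score.

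Rates of this kind come from treating the pairs as a sample to be averaged. Each match also gives inequalities, because the chosen unit was closer than every competitor. A few of these inequalities are nearly tight, and they locate the weight far more precisely than an average does.

We use these near ties to improve (1) in four ways.

- The rate becomes $p/\ell_1^2$, and the target is the expert's true weight.
- Distances of any fixed rank and arbitrarily wrong matches are allowed.
- A lower bound shows that the dependence on both sample sizes, the dimension, the number of errors and the confidence level is optimal.
- In the Gaussian rank-one case, the optimal rate is attained in polynomial time.

## 2. Method.

Let the controls $x_1,\dots,x_n\sim P_c$ and the treated units $y_1,\dots,y_m\sim P_t$ be independent vectors in $\mathbb R^p$, with $m\ge n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

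Fix $1\le r<p$ and $K\ge2$. Let $\mathcal B$ be the set of $p\times r$ matrices with singular values in $[1,K]$. For an unknown $B\in\mathcal B$, the correct partner of control $i$ is

$$\pi(i)=\arg\min_j|B^T(x_i-y_j)|.\tag{2}$$

The case $r=1$ is the rule of Zhang, Shi and Huang. Larger $r$ covers, for example, a weighted Euclidean distance on $r$ important confounders. The loss is

$$dist(B',B)=\|P_{B'}-P_B\|,$$

where $P_B$ is the orthogonal projection onto the column space of $B$. For unit vectors this is the loss in (1).

The expert reports a map $\tilde\pi$ that differs from $\pi$ on at most $q$ controls. The errors may depend on all the data. For each treated unit that was chosen, we keep the first control that chose it. This gives a one-to-one set $\mathcal P$ of $\ell\le n$ pairs $(i,j)$. We consider two designs for the set $J$ of treated units whose covariates are visible.

- In the *pool design*, all $m$ treated units are visible.
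- In the *pairs design*, only units in $\mathcal P$ are visible, and we assume $m\le Kn$.

With $q=0$, the pairs design gives the data format of Zhang, Shi and Huang: there are $\ell$ pairs, and each control is closer to its partner than to any other treated unit in the data.

### 2.1. *Distance Metric Learning.*

Learning a distance from similarity constraints goes back to Xing et al. (2002). Weinberger and Saul (2009) penalize competitors with a hinge loss, and Jain, Mason and Nowak (2017) give nearly matching generalization bounds for low-rank metrics learned from sampled triplets. In (2), the informative triplets are selected by the unknown metric itself, and all controls share one pool. For a broad class of noisy choice models, larger choice sets help only marginally (Vojnovic and Yun, 2017). Here the pool contributes a factor $m^{-1/r}$.

It is known from quantization that enforcing all observed inequalities can give error of order $1/n$ where averaging gives $n^{-1/2}$. See Powell and Whitehouse (2014) on consistent reconstruction, and Chen and Yuan (2024) on one-bit phase retrieval. We apply that principle to matching. Our counting criterion is in the spirit of Manski (1975). The algorithm combines the dispersion criterion of Jaeckel (1972) with a hinge loss localized by a pilot estimate, an idea used for halfspaces by Awasthi, Balcan and Long (2017). The lower bound uses Šidák's inequality to bound the volume of a polytope, as in Gluskin (1989).

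### 2.2. *Proposed Method.*

#### 2.2.1. *Optimization Problem Formulation.*

For a candidate $B'$, define the excess

$$E_{ijk}(B')=|B'^T(x_i-y_j)|-|B'^T(x_i-y_k)|.$$

We say that $B'$ *contradicts* $(i,j)\in\mathcal P$ if $E_{ijk}(B')>0$ for some $k\in J$. The estimator is any

$$\hat B\in\arg\min_{B'\in\mathcal B}\ \#\{\text{pairs in }\mathcal P\text{ contradicted by }B'\}.\tag{3}$$

It does not use $q$. For $r=1$ the scale is irrelevant, so (3) is a minimization over unit vectors with no tuning parameter.

#### 2.2.2. *Optimization Problem Solution.*

Problem (3) is not convex. For $r=1$ and $q=0$, the following procedure can replace it.

**Algorithm 1.**

1. Let $d_1,d_2,\dots$ be the differences $x_i-y_j$ over pairs $(i,j)\in\mathcal P$ with $j$ odd. Minimize
$$F(b)=\sum_{u<v}|b^T(d_u-d_v)|\quad\text{subject to }\|b\|_\infty=1.$$
Rescale the solution to a unit vector $\tilde b$.
2. Let $\mathcal T$ contain the triples $(i,j,k)$ such that $(i,j)\in\mathcal P$, $k\in J\setminus\{j\}$, both $j$ and $k$ are even, and $|\tilde b^T(x_i-y_k)|\ge1/m$. Put $\sigma_{ik}=\operatorname{sign}\tilde b^T(x_i-y_k)$.
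3. Minimize
$$H(b)=\sum_{\mathcal T}\Big(|b^T(x_i-y_j)|-\sigma_{ik}b^T(x_i-y_k)\Big)_+\quad\text{subject to }\tilde b^Tb=1.$$
Output the solution rescaled to a unit vector $\hat\beta_{LP}$.

Step 1 consists of $p$ linear programs, one for each coordinate that may equal $1$. Step 3 is one more linear program. All have size polynomial in $n$, $m$ and $p$.

### 2.3. *Convergence Properties of the Estimators.*

**ASSUMPTION 1.** *Let $\xi$ have law $P_c$ or $P_t$. For every matrix $U$ with at most $2r$ orthonormal columns, $U^T\xi$ has a density that is at most $K$ everywhere and at least $1/K$ on the centered ball of radius $1/K$.*

Conditions of this type appear in Diakonikolas et al. (2020). With $K$ independent of $p$, Assumption 1 holds for Gaussian laws with bounded means and covariance eigenvalues bounded above and below. It also holds for isotropic log-concave laws (Lovász and Vempala, 2007) and for the standard multivariate Cauchy law. The two groups may have different laws.

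Throughout, $c$ and $C$ are positive constants that depend only on $r$ and $K$ and may change from line to line. For $0<\delta\le1/4$, put

$$\Delta=p+q+\log(1/\delta).$$

**THEOREM 2.1.** *Suppose Assumption 1 holds and $m\ge n\ge C\Delta$. In either design, for every $B\in\mathcal B$, with probability at least $1-\delta$ every solution of (3) satisfies*

$$dist(\hat B,B)\le C\,\frac{\Delta}{n\,m^{1/r}}.$$

**THEOREM 2.2.** *Let $P_c=P_t=N(0,I_p)$ and $m\ge n\ge\Delta$. For every estimator $\hat B$, even one that sees all covariates and all of $\tilde\pi$, there are a matrix $B\in\mathcal B$ and an expert making at most $q$ errors such that*

$$P\Big(dist(\hat B,B)\ge c\,\frac{\Delta}{n\,m^{1/r}}\Big)\ge\delta.$$

**THEOREM 2.3.** *Let $r=1$ and $q=0$, and let $B=\beta$ be a unit vector. Suppose $P_c=N(\mu_c,\Sigma)$ and $P_t=N(\mu_t,\Sigma)$, with unknown parameters satisfying $|\mu_c|,|\mu_t|\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$. There is a constant $C_\delta$, depending only on $\delta$ and $K$, such that in either design, if $m\ge n\ge C_\delta p$, then with probability at least $1-\delta$,*

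$$dist(\hat\beta_{LP},\beta)\le C_\delta\,\frac{p}{nm}.$$

All three proofs are in the Appendix.

## 3. Results.

### 3.1. *Comparison with the Root-Sample-Size Rate.*

Take $r=1$, $q=0$ and the pairs design. Compute $\hat\beta$ by (3) from the $\ell_1$ pairs formed by the first $n_1\ge m/K$ controls, where $n_1\ge C\Delta$. Compute $\beta^*$ by (3) from all pairs. Since $\ell_1\le n_1\le m$, two applications of Theorem 2.1 give

$$\max\{dist(\hat\beta,\beta),\ dist(\hat\beta,\beta^*)\}\le C\,\frac{p+\log(1/\delta)}{\ell_1^{2}}$$

with probability at least $1-2\delta$. For fixed $p$, this replaces $O_p(\ell_1^{-1/2})$ in (1) by $O_p(\ell_1^{-2})$. Lemma A.1 shows that $\ell_1\asymp n_1$ with high probability, so Theorem 2.2 shows that the exponent $2$ is optimal. For rank $r$, the optimal exponent is $1+1/r$.

### 3.2. *Robustness and Scope.*

The gain does not require a flawless expert. If $r=1$ and a small fixed fraction of the matches is adversarial, Theorem 2.1 still gives error $O(1/\ell)$.

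Theorem 2.1 with $q=0$ also extends to an expert who matches the controls in order *without replacement*. In the pool design, its bound holds for every $B'\in\mathcal B$ that reproduces that matching. This is shown at the end of its proof.

Our results concern new estimators, and we do not claim these rates for the eigenvector estimator. Assumption 1 neither implies nor follows from the moment conditions of Zhang, Shi and Huang, and it excludes discrete covariates. For $r\ge2$, the loss measures the subspace and not the weights within it. A polynomial-time guarantee is proved only in the setting of Theorem 2.3.

## REFERENCES

Awasthi, P., Balcan, M.-F., and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6).

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

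Chen, J. and Yuan, M. (2024). One-bit phase retrieval: Optimal rates and efficient algorithms. arXiv:2405.04733.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In *Conference on Learning Theory*.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics*, 43.

Jain, L., Mason, B., and Nowak, R. (2017). Learning low-dimensional metrics. arXiv:1709.06171.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

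Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3.

Powell, A. M. and Whitehouse, J. T. (2014). Error bounds for consistent reconstruction: Random polytopes and coverage processes. arXiv:1405.7094.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62.

Vojnovic, M. and Yun, S.-Y. (2017). Parameter estimation for Thurstone choice models. arXiv:1705.00136.

Weinberger, K. Q. and Saul, L. K. (2009). Distance metric learning for large margin nearest neighbor classification. *Journal of Machine Learning Research*, 10.

Xing, E., Jordan, M., Russell, S. J., and Ng, A. (2002). Distance metric learning with application to clustering with side-information. *Advances in Neural Information Processing Systems*, 15.

Zhang, H., Shi, J., and Huang, J. (n.d.). Supervised distance based matching algorithm to evaluate the effect of public health interventions. Manuscript.

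Zhang, H., Shi, J., and Huang, J. (2024). Learning covariate importance for matching in policy-relevant observational research. arXiv:2403.12367.

## Appendix.

Besides the Chernoff and bounded differences inequalities, we use three standard facts.

**(F1)** Let $\xi_1,\dots,\xi_N$ be independent, and let $\mathcal A$ be a countable class of sets with VC dimension at most $v\ge1$. With probability at least $1-e^{-2t^2/N}$,

$$\sup_{A\in\mathcal A}\Big|\sum_l\big(1\{\xi_l\in A\}-P(\xi_l\in A)\big)\Big|\le C\sqrt{vN}+t.$$

This follows from symmetrization, chaining and bounded differences, none of which needs identical distributions (Boucheron, Lugosi and Massart, 2013, Chapters 6, 11 and 13).

**(F2)** A centered Gaussian vector $(g_l)$ satisfies $P(|g_l|<a_l\text{ for all }l)\ge\prod_lP(|g_l|<a_l)$ (Šidák, 1967).

**(F3)** Let $\xi_l$ be independent integrable vectors, $\phi_l$ be 1-Lipschitz with $\phi_l(0)=0$, and $\epsilon_l$ be independent random signs. With suprema over any bounded set,

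$$\mathbb E\sup_h\Big|\sum_l\big(\phi_l(h^T\xi_l)-\mathbb E\phi_l(h^T\xi_l)\big)\Big|\le4\,\mathbb E\sup_h\Big|\sum_l\epsilon_lh^T\xi_l\Big|.$$

This is symmetrization followed by contraction (Ledoux and Talagrand, 1991, Theorem 4.12).

Write $w=m^{-1/r}$. Call $s_i=B^Tx_i$ and $t_j=B^Ty_j$ the *scores*. They determine $\pi$, and ties have probability zero.

### A.1. *The Upper Bound.*

Fix

$$a=\frac1{K\sqrt{2r}},\qquad \varepsilon=\frac1{100K^4\sqrt r},\qquad L=\frac{14}{\varepsilon}.$$

By Assumption 1, the score densities are at most $C$ everywhere and at least $c$ on $[-a,a]^r$. Moreover, if $v_1,\dots,v_{r'}$ are orthonormal and orthogonal to the columns of $B$, with $r'\le r$, then

$$(B^T\xi,v_1^T\xi,\dots,v_{r'}^T\xi)\ \text{ has density at least }c\text{ on }[-a,a]^{r+r'}.\tag{4}$$

Fix a finite symmetric $\varepsilon$-net of the unit sphere of $\mathbb R^r$. A *type* is a pair $(e,f)$ of net points with $e^Tf\le0$. A triple $(i,j,k)$ is a *$\gamma$-near tie of type $(e,f)$* if the following hold.

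- (a) The scores $s_i,t_j,t_k$ lie in $[-a,a]^r$, and $i$ is the first control with $\pi(i)=j$. In the pairs design, $k$ is also in the range of $\pi$.
- (b) $2w\le|s_i-t_j|<|s_i-t_k|\le\min\{2Lw,\ |s_i-t_j|+\gamma\}$.
- (c) The unit vectors $\bar e$ and $\bar f$ along $s_i-t_j$ and $s_i-t_k$ are within $\varepsilon$ of $e$ and $f$, respectively.

The first lemma shows that near ties are plentiful.

**LEMMA A.1.** *Fix a set $I$ of at least $m/3$ treated labels. Let $C\le N\le cn$ and $\gamma=C_1Nw/n$, for a suitable constant $C_1$. With probability at least $1-Ce^{-cN}$, for every type there are $N$ $\gamma$-near ties that share no units and have their treated labels in $I$. They can be selected from the scores alone.*

PROOF. There are at most $C$ types, so we may fix one. Once $C_1$ is chosen, we take $c$ small enough that $\gamma\le w$.

*Step 1: the treated units.* Place at least $cm$ disjoint balls of radius $2Lw$ in $[-a,a]^r$. Call a ball with center $o$ *good* if it contains exactly two treated scores $t_j,t_k$, where $j,k\in I$ and

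$$|t_j-(o-Lwe)|\le w,\qquad |t_k-(o-Lwf)|\le w.$$

Since $w^r=1/m$, a ball is good with probability at least

$$|I|(|I|-1)(c/m)^2(1-C/m)^{m-2}\ge c.$$

Changing one treated score changes the number of good balls by at most two. So there are at least $c_1m$ good balls, for a constant $c_1\le1$, except with probability $e^{-cm}$. Condition on such treated scores.

In a good ball, put $g(s)=|s-t_k|-|s-t_j|$ and define its *target*

$$\{s:\ |s-o|\le6w,\ 0<g(s)<\gamma\}.$$

If $|s-o|\le6w$, then $s-t_j$ and $s-t_k$ are within $7w$ of $Lwe$ and $Lwf$. Hence (c) holds, and all other treated scores are farther from $s$ than these two. A control in the target therefore chooses $j$ and satisfies (b) and (c).

To bound the volume of the target, let $u=(e-f)/|e-f|$. Consider the segments $o+z+\tau u$, where $z\perp u$, $|z|\le w$ and $|\tau|\le5w$. The function $g$ is 2-Lipschitz, so $|g(o+z)|\le4w$. Its derivative along each segment is

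$$(\bar f-\bar e)^Tu\le-\sqrt2+2\varepsilon\le-1.$$

Thus $g$ runs from at least $w$ to at most $-w$, and each segment meets the target in length at least $\gamma/2$. The target has volume at least $c\gamma w^{r-1}$.

*Step 2: the controls.* Reveal the first $n'=\lfloor c_1n/2\rfloor$ control scores in order. Before each one, at least $c_1m/2$ good balls are *untouched*, meaning that neither of their treated units has been chosen. The next score falls in the target of an untouched ball with conditional probability at least $cm\gamma w^{r-1}=c\gamma/w$.

Each such success occurs in a new ball, and its control is the first to choose $j$. The number of successes dominates a $\mathrm{Bin}(n',c\gamma/w)$ variable, whose mean is at least $cC_1N$. Given a constant integer $A\ge1$, a large $C_1$ yields at least $AN$ successes, except with probability $e^{-cN}$. This settles the pool design.

*Step 3: the pairs design.* Keep $AN$ successful balls and reveal the remaining controls, of which there are at least $n/2$. A score within $w$ of such a ball's $t_k$ chooses $k$. Until this has happened in $N$ of the balls, it happens in a new one with conditional probability at least $c(A-1)N/m$ at each step. Since $m\le Kn$, the corresponding binomial mean exceeds $2N$ for a large constant $A$. The Chernoff bound completes the proof. □

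The second lemma shows that a wrong subspace reverses a fixed fraction of the near ties.

**LEMMA A.2.** *In Lemma A.1, suppose also that $N\ge Cp$. There is a constant $\eta>0$ such that, with probability at least $1-Ce^{-cN}$, the following holds for all $B'\in\mathcal B$. For some type, at least $\eta N$ of the selected near ties satisfy*

$$E_{ijk}(B')\ge c\,dist(B',B)-K\gamma.\tag{5}$$

PROOF. For a frame $v_1,\dots,v_{r'}$ as in (4), write $\xi^\circ=(v_1^T\xi,\dots,v_{r'}^T\xi)$. Consider the event

$$\|x_i^\circ\|_\infty\le\varepsilon a,\qquad \|y_k^\circ\|_\infty\le\varepsilon a,\qquad \|y_j^\circ+(a/2,0,\dots,0)\|_\infty\le\varepsilon a.\tag{6}$$

Given all scores, the units remain independent. By (4) and the upper bound on the score densities, each selected triple satisfies (6) with conditional probability at least a constant $2\eta$. This holds almost surely for all frames in a fixed countable dense set.

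The sets (6) are intersections of at most $6r$ halfspaces of $\mathbb R^{3p}$, so they have VC dimension at most $Cp$. By (F1), with probability at least $1-Ce^{-cN}$, at least $\eta N$ triples of each type satisfy (6), for every frame in the dense set. The inequalities in (6) are closed, so the conclusion extends to all frames. The rest of the proof is deterministic.

Decompose $B'=BM^T+V$, where $V=(I-P_B)B'$ and $\|M\|\le K$. Put $\theta=\|V\|$. The two column spaces have equal dimension, and the singular values of $B'$ are at least one. Therefore

$$dist(B',B)=\|(I-P_B)P_{B'}\|\le\theta.$$

We use a frame whose span contains the columns of $V$, with $v_1$ specified below. If $V=0$, any frame will do. On (6),

$$|V^T(x_i-y_k)|\le2\varepsilon a\sqrt r\,\theta,\qquad \Big|V^T(x_i-y_j)-\frac a2V^Tv_1\Big|\le2\varepsilon a\sqrt r\,\theta.\tag{7}$$

*Case $\theta\ge1/2$.* Take $v_1$ with $|V^Tv_1|=\theta$, and take any type. By (b) and (7),

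$$E_{ijk}(B')\ge a\theta\,(1/2-4\varepsilon\sqrt r)-4KLw\ge a\theta/4,$$

because $m\ge C$.

*Case $\theta<1/2$.* Every unit vector $z$ satisfies $1\le|B'z|^2\le K^2|M^Tz|^2+1/4$. Hence the singular values of $M$ lie in $[1/(2K),K]$.

Choose a unit vector $u_0$ with $|Vu_0|=\theta$, and put $u=M^Tu_0/|M^Tu_0|$. Let $S=M^TM-\lambda_{\min}(M^TM)I$. Let $f_0$ be a unit null vector of $S$, and let $u'$ be a unit top eigenvector with $u^Tu'\ge0$. The vector $e_0=(u+u')/|u+u'|$ has inner product at least $1/\sqrt2$ with both $u$ and $u'$.

Since the net is symmetric, there is a type $(e,f)$ with $e$ within $\varepsilon$ of $e_0$ and $f$ within $\varepsilon$ of one of $\pm f_0$. Every near tie of this type satisfies

$$\bar e^TS\bar e\ge\|S\|/4\ge4\varepsilon^2\|S\|\ge\bar f^TS\bar f.$$

It follows that $|M\bar e|\ge|M\bar f|$.

Put $\nu=Me/|Me|$ and $\bar\nu=M\bar e/|M\bar e|$. Then $|\bar\nu-\nu|\le4K^2\varepsilon$. Also $u_0^T\nu\ge1/(4K^2)$, which gives $|V\nu|\ge\theta/(4K^2)$. If $V\ne0$, take $v_1=V\nu/|V\nu|$. We have

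$$|B'^T(x_i-y_j)|\ge\bar\nu^TB'^T(x_i-y_j)=|s_i-t_j|\,|M\bar e|+\bar\nu^TV^T(x_i-y_j),$$

$$|B'^T(x_i-y_k)|\le(|s_i-t_j|+\gamma)\,|M\bar e|+|V^T(x_i-y_k)|.$$

Subtracting and using (7),

$$E_{ijk}(B')\ge a\theta\Big(\frac1{8K^2}-2K^2\varepsilon-4\varepsilon\sqrt r\Big)-K\gamma\ge\frac{a\theta}{16K^2}-K\gamma.\qquad\square$$

**PROOF OF THEOREM 2.1.** Apply both lemmas with $I=\{1,\dots,m\}$ and $N=\lceil C\Delta\rceil$. Choose the constant so that $\eta N>3q$ and the failure probability is at most $\delta$.

The true $B$ contradicts at most $q$ reported pairs. An error at control $i'$ affects only the two treated labels $\pi(i')$ and $\tilde\pi(i')$. So, within each type, all but $2q$ selected near ties have $(i,j)\in\mathcal P$ and $k\in J$.

If the right side of (5) is positive, then $B'$ contradicts at least $\eta N-2q>q$ pairs and cannot solve (3). Hence $dist(\hat B,B)\le C\gamma\le C\Delta w/n$.

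For matching without replacement, Steps 1 and 2 of Lemma A.1 apply unchanged. Each earlier control uses one treated unit, and both units of an untouched ball are available. A matrix that reproduces the matching therefore has $E_{ijk}\le0$ on every selected near tie, and (5) gives the same bound. □

### A.2. *The Lower Bound.*

Let $d=p-r$, and let $\xi'$ denote the last $d$ coordinates of $\xi$. For $z\in\mathbb R^d$, define $B_z$ by

$$B_z^T\xi=(\xi_1,\dots,\xi_{r-1},\ \xi_r+z^T\xi').$$

Let $\pi_z$ be its matching. If $|z|\le1$, then $B_z\in\mathcal B$. The distance between $B_z$ and $B_{\tilde z}$ is the sine of the angle between $(1,z)$ and $(1,\tilde z)$. Thus

$$dist(B_z,B_{\tilde z})\ge|z-\tilde z|/2\qquad\text{for }|z|,|\tilde z|\le1.\tag{8}$$

With scores computed from $B_z$, define the margins

$$\Gamma_{ij}=\big||s_i-t_j|-D_{ij}\big|,\qquad D_{ij}=\min_{k\ne j}|s_i-t_k|.$$

**LEMMA A.3.** *Let the covariates be standard Gaussian and $|z|\le1$.*

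*(i) If $|h^T(x_i'-y_j')|<\Gamma_{ij}/2$ for all $j$, then $\pi_{z+h}(i)=\pi_z(i)$.*

*(ii) Let $Q\succeq0$ have trace one, and put $R_{ij}=|Q^{1/2}(x_i'-y_j')|$. For all $u>0$,*

$$P(\Gamma_{ij}\le uR_{ij})\le C(uw^{r-1}+u^r).$$

*(iii) If $|h|\le w$, then $P(\pi_{z+h}(i)\ne\pi_z(i))\le C|h|/w$.*

PROOF. (i) Let $j=\pi_z(i)$ and $k\ne j$. Then $|s_i-t_k|-|s_i-t_j|=\Gamma_{ik}\ge\Gamma_{ij}$. Replacing $z$ by $z+h$ changes this difference by less than $(\Gamma_{ij}+\Gamma_{ik})/2$, so it stays positive.

(ii) We drop the subscripts and first show that

$$\mathbb E[(1+D)D^{r-1}]\le Cw^{r-1}.\tag{9}$$

All scores have the same centered Gaussian law, with covariance between $I$ and $2I$. For $v\le1$, partition $\mathbb R^r$ into cubes of diameter $v$, with probabilities $p_l$. Put $\alpha=1-1/(2r)$. Since $e^{-x}\le x^{-\alpha}$,

$$P(D>v)\le\sum_lp_l(1-p_l)^{m-1}\le(m-1)^{-\alpha}\sum_lp_l^{1-\alpha}\le C(w/v)^{r-1/2}.$$

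The last step uses $\sum_lp_l^{1-\alpha}\le Cv^{-r\alpha}$, which follows from the Gaussian decay of the density. Integrating the tail bound gives $\mathbb E\min(D,1)^{r-1}\le Cw^{r-1}$. Every fixed moment of $D$ is bounded, so Hölder's inequality gives

$$\mathbb E[D^r1\{D>1\}]\le C\,P(D>1)^{(r-1)/(r-1/2)}\le Cw^{r-1}.$$

This proves (9).

Gaussian regression on the scores gives

$$x_i'-y_j'=\frac{(s_i-t_j)_r}{1+|z|^2}\,z+\zeta,$$

where $\zeta$ is centered Gaussian, independent of all scores, with covariance at most $2I$. Put $G=|Q^{1/2}\zeta|$. Its moments are bounded independently of $d$, and $R\le|s_i-t_j|+G\le D+\Gamma+G$.

For $u\le1/2$, the event $\Gamma\le uR$ therefore implies $\Gamma\le\rho:=2u(D+G)$. This confines $t_j$ to a shell of volume at most $C(\rho D^{r-1}+\rho^r)$. The score $t_j$ has bounded density and is independent of $(s_i,D,G)$. Taking expectations and using (9) proves (ii). For $u>1/2$ the claim is trivial.

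(iii) Take $Q=hh^T/|h|^2$ and $u=2|h|$. Apply (i), sum (ii) over $j$, and use $mw^{r-1}=1/w$. □

**PROOF OF THEOREM 2.2.** One of $p$, $q$ and $\log(1/\delta)$ is at least $\Delta/3$, so we may treat the three terms separately.

*The term $p$.* Let the expert make no errors, and draw $z$ uniformly from the cube $[-d^{-1/2},d^{-1/2}]^d$. Given the data, $z$ is uniform on the set $\mathcal V$ of points of the cube that produce the observed matching. We show that $\mathcal V$ usually has large volume.

Let $\sigma=c_2dw/n\le w$, and let $h\sim N(0,\sigma^2I/d)$ be independent of everything else. By Lemma A.3(i), $z+h\in\mathcal V$ whenever

$$|h^T(x_i'-y_j')|<\Gamma_{ij}/2\ \text{ for all }i,j,\qquad |h_l|<d^{-1/2}-|z_l|\ \text{ for all }l.$$

Put $\psi(u)=-\log P(|N(0,1)|<u)$ and $Q=I/d$. By (F2), given $z$ and the covariates, these constraints hold with probability at least $e^{-Z}$, where

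$$Z=\sum_{i,j}\psi\Big(\frac{\Gamma_{ij}}{2\sigma R_{ij}}\Big)+\sum_{l=1}^d\psi\Big(\frac{1-\sqrt d\,|z_l|}{\sigma}\Big).$$

For a positive variable $W$, we have $\mathbb E\psi(W)=\int_0^\infty P(W\le u)|\psi'(u)|\,du$. Also $\int_0^\infty(u+u^r)|\psi'(u)|\,du<\infty$. Each $1-\sqrt d\,|z_l|$ is uniform on $[0,1]$, so Lemma A.3(ii) gives

$$\mathbb EZ\le Cnm\sigma w^{r-1}+Cd\sigma\le Cc_2d.$$

Choose $c_2$ so that $P(Z>d)\le1/4$. The density of $h$ is at most $(2\pi\sigma^2/d)^{-d/2}$. Hence, with probability at least $3/4$,

$$\operatorname{vol}(\mathcal V)\ge e^{-d}(2\pi\sigma^2/d)^{d/2}.\tag{10}$$

By (8), the points of the cube with $dist(\hat B,B_z)<t$ lie in a ball of radius $4t$. That ball has volume at most $(2\pi e/d)^{d/2}(4t)^d$. Take $t=\sigma/80$. When (10) holds, the posterior probability of these points is at most $(e^{3/2}/20)^d\le1/4$.

Thus $P(dist(\hat B,B_z)\ge t)\ge1/2$ under the prior, and hence for some fixed $z$. Since $d\ge p/(r+1)$, we have $t\ge cpw/n$.

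*The other two terms.* Compare $B_0$ and $B_h$ on the same covariates. Suppose the two reports coincide with probability at least $2\delta$. By (8) and the triangle inequality, the estimator then has error at least $|h|/4$, with probability at least $\delta$, under one of the two parameters.

If $q\ge1$, take $|h|=cqw/n$. By Lemma A.3(iii) and Markov's inequality, $\pi_h$ and $\pi_0$ differ on at most $q$ controls with probability at least $1/2\ge2\delta$. Let the expert with $B_h$ report $\pi_0$ on this event and $\pi_h$ otherwise. Let the expert with $B_0$ always report $\pi_0$. This gives the term $q$.

Finally, take $|h|=cw\log(1/\delta)/n$, with no errors. The controls are independent and identically distributed given the treated units. Jensen's inequality and Lemma A.3(iii) give

$$P(\pi_h=\pi_0)\ge(1-C|h|/w)^n\ge\delta^{1/2}\ge2\delta$$

for small $c$. This gives the term $\log(1/\delta)$. □

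### A.3. *The Linear Programs.*

We work under the hypotheses of Theorem 2.3. They imply Assumption 1 with a constant depending only on $K$. Put $|h|_\Sigma^2=h^T\Sigma h$ and $\mathcal U=\{h:h^T\Sigma\beta=0\}$. For $h\in\mathcal U$, the variables $h^Tx_i$ and $h^Ty_j$ are jointly independent of all scores.

**LEMMA A.4.** *There is a constant $A=A(\delta,K)$ such that, if $n\ge C_\delta p$, then with probability at least $1-3\delta$,*

$$\tilde b=\pm\frac{\beta+\tilde h}{|\beta+\tilde h|},\qquad\tilde h\in\mathcal U,\qquad|\tilde h|_\Sigma\le\rho:=\frac Am\sqrt{\frac pn}.\tag{11}$$

PROOF. We first bound $F(\beta)$. Let $D=\min_j|s_1-t_j|$. The nearest-neighbor distances of points on a line sum to at most twice their range. If $s_1$ had the treated law, exchangeability would therefore give $\mathbb ED^{4/3}\le C(\log m)^{2/3}/m$. The likelihood ratio of the two score laws has bounded fourth moment. Hölder's inequality then gives $\mathbb ED\le Cm^{-1/2}$ under the actual law. Since $F(\beta)\le n\sum_u|\beta^Td_u|$ and $m\ge n$,

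$$F(\beta)\le Cn^{3/2}/\delta\quad\text{with probability at least }1-\delta.\tag{12}$$

Apply Lemma A.1 to the odd labels with $N=\lfloor cn\rfloor$. With probability at least $1-\delta$, at least $cn$ of the values $\beta^Td_u$ lie in $[-C/m,C/m]$. Condition on scores with this property.

We may assume $\rho\le1/m$. Split this interval into at most $C/(m\rho)$ pieces of length at most $\rho$. By the Cauchy–Schwarz inequality, the number of pairs $u<v$ with $|\beta^T(d_u-d_v)|\le\rho$ is at least $cn^2m\rho-n/2$. For large $A$, this is at least $cn^2m\rho$ with a smaller $c$.

Let $\Phi(h)=F(\beta+h)-F(\beta)$, and take $h\in\mathcal U$ with $|h|_\Sigma=\rho$. Given the scores, $h^T(d_u-d_v)\sim N(0,4\rho^2)$. So every summand of $\Phi(h)$ has nonnegative conditional mean. Each pair just counted contributes at least $2\rho\sqrt{2/\pi}-\rho\ge\rho/2$. Hence

$$\mathbb E[\Phi(h)\mid\text{scores}]\ge cn^2m\rho^2=cA\,n^{3/2}p^{1/2}\rho.$$

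The index pairs $u<v$ can be partitioned into at most $n$ families, each consisting of disjoint pairs. Within a family the summands are conditionally independent, and (F3) bounds their expected uniform deviation by $C\rho\sqrt{np}$. Summing over families and using Markov's inequality, with probability at least $1-\delta$,

$$\inf_{h\in\mathcal U,\ |h|_\Sigma=\rho}\Phi(h)\ge\Lambda\rho,\qquad\Lambda=(cA-C/\delta)\,n^{3/2}p^{1/2}.$$

Choose $A$ so that $\Lambda>\sqrt{Kp}\,F(\beta)$ on (12). Since $\Phi$ is convex and $\Phi(0)=0$, every $h\in\mathcal U$ with $|h|_\Sigma\ge\rho$ satisfies

$$F(\beta+h)\ge F(\beta)+\Lambda|h|_\Sigma>F(\beta)(1+\sqrt p\,|h|)\ge F(\beta)\frac{\|\beta+h\|_\infty}{\|\beta\|_\infty}.$$

Scaling $h$ to infinity also gives $F(h)\ge\Lambda|h|_\Sigma>F(\beta)\|h\|_\infty/\|\beta\|_\infty$ for nonzero $h\in\mathcal U$. None of these directions minimizes $F(b)/\|b\|_\infty$, which proves (11). □

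**PROOF OF THEOREM 2.3.** Changing the sign of $\tilde b$ only changes the sign of the output, so take the plus sign in (11). For $n\ge C_\delta p$ we have $|\tilde h|\le1/4$, and therefore $\tilde b^T\beta\ge1/2$.

Condition on all scores and on the units used in Step 1, and suppose (11) holds. Let control $i$ have an even partner, and let $k$ be even. Neither unit was used in Step 1. Thus $\zeta_{ik}=\tilde h^T(x_i-y_k)$ is conditionally Gaussian, with absolute mean and standard deviation at most $C\rho$. In particular,

$$P(|\zeta_{ik}|\ge u\mid\cdot\,)\le C\rho^4/u^4.\tag{13}$$

*The objective is small at $\beta$.* Put $W_{ik}=s_i-t_k$. A triple with $\sigma_{ik}=\operatorname{sign}W_{ik}$ contributes zero to $H(\beta)$. Any other triple contributes at most $2|W_{ik}|$, and its membership in $\mathcal T$ forces $|\zeta_{ik}|\ge|W_{ik}|+1/(2m)$. Each $(i,k)$ occurs in at most one triple, and $W_{ik}$ has bounded density. By (13),

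$$\mathbb E\big[H(\beta)1\{(11)\text{ holds}\}\big]\le Cnm\rho^4\int_0^\infty\frac{u\,du}{(u+1/(2m))^4}\le Cnm^3\rho^4=\frac{CA^4p^2}{nm}.$$

So, outside a further event of probability $\delta$,

$$H(\beta)\le C_\delta\,\frac{p^2}{nm}.\tag{14}$$

*The objective grows away from $\beta$.* Apply Lemmas A.1 and A.2 to the even labels with $N=\lceil C(p+\log(1/\delta))\rceil$, so that they fail with probability at most $\delta$. Here $\gamma=C_1N/(nm)$.

A selected near tie has $|W_{ik}|\ge2/m$. It therefore belongs to $\mathcal T$ unless $|\zeta_{ik}|>1/(2m)$. By (13), this exception has conditional probability at most $CA^4(p/n)^2$. For $n\ge C_\delta p$, Markov's inequality shows that at most $\eta N/2$ selected near ties are missing from $\mathcal T$, except with probability $\delta$.

Every summand of $H(b)$ is at least $(E_{ijk}(b))_+$. Hence (5) gives, for all unit vectors $b$,

$$H(b)\ge\frac{\eta N}{2}\big(c\,dist(b,\beta)-C\gamma\big).\tag{15}$$

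*Conclusion.* Let $\hat b$ solve Step 3. The constraint gives $|\hat b|\ge1$, and $\beta/(\tilde b^T\beta)$ is feasible. Since $H$ is nonnegative and positively homogeneous,

$$H(\hat\beta_{LP})\le H(\hat b)\le2H(\beta).$$

Combining this with (14) and (15),

$$dist(\hat\beta_{LP},\beta)\le C\gamma+\frac{CH(\beta)}{N}\le C_\delta\,\frac p{nm}.$$

The total failure probability is at most $6\delta$. Replacing $\delta$ by $\delta/6$ completes the proof. □
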